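\documentclass[envcountsame]{llncs}
\usepackage{amsfonts,amsmath,amssymb}

\renewcommand{\P}[1]{{\mathbb{P}}\left[{#1}\right]}
\newcommand{\E}[1]{{\mathbb{E}}\left[{#1}\right]}
\newcommand{\geo}[1]{\mathbb{G}\left[{#1}\right]}
\newcommand{\one}[1]{\mathbf{1}\{{#1}\}}
\newcommand{\vmax}{V_{\max}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Geometric Upper Bounds on Revenue of Optimal Auctions with Independent Regular Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Sivan, Syrgkanis and Tamuz showed that one posted price earns a $\frac1e$
fraction of the geometric expectation of the highest value. We prove a
converse. Suppose that all values are independent and regular (or just
quasi-regular), that each buyer is single-parameter, unit-demand or additive,
and that the buyers interact only through a downward-closed constraint on who
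can be served. Then no Bayesian incentive compatible, individually rational
mechanism earns more than the geometric expectation of the optimal welfare.
Equality is attained.

Hence, when only one such buyer can be served, a single anonymous price earns
$\frac1e$ of the revenue of the optimal randomized mechanism, and one sample of
the highest value can serve as the price. For a unit-demand buyer this improves
the approximation factor of a single price from $5.24$ to $e\approx2.72$; no
factor below $2.62$ is possible. For buyers who are additive subject to
arbitrary constraints we prove the upper bound with an extra factor of $2$. For
one such buyer, a sampled price for the grand bundle earns a quarter of the
optimal revenue.
\end{abstract}

\section{Introduction}

A seller has one item, which she can deliver in any of several versions, and
each of $n$ buyers has a private value for each version. Her optimal mechanism
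may treat every buyer differently and may sell lotteries over the versions.
Suppose that she instead announces one price, and lets the first buyer who pays
it pick a version. How much does she lose? Can she bound the loss from the
distribution of the highest value $\vmax$ alone?

Sivan, Syrgkanis and Tamuz~\cite{SST12} supplied half of an answer. They showed
that a price sampled from the distribution of $\vmax$ earns at least
$\frac1e\geo{\vmax}$, where $\geo{Z}=\exp(\E{\log Z})$ is the geometric
expectation. To compare this with the optimal revenue $\OPT$ they used
$\OPT\le\E{\vmax}$. The resulting guarantee depends on the ratio of the two
expectations, and it vanishes for heavy tails. We show that for independent
regular values the ratio can be dropped altogether.

\paragraph{Geometric expectation as an upper bound.}
Our main theorem says that, for independent regular values,
\[
\OPT\le\geo{\vmax}.
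\]
Thus one statistic of $\vmax$ determines the optimal revenue up to a factor of
$e$, and both ends of this range occur. More generally, let $W$ be the optimal
welfare under any downward-closed constraint on the set of buyers served. We
prove that $\OPT\le\geo W$ whenever each buyer chooses among disjoint bundles
and is additive within a bundle. This covers single-parameter, unit-demand and
additive buyers. The buyers compete only for being served; we do not treat
markets in which they also compete for separate supplies of individual goods.
Here and below, regularity can be weakened to quasi-regularity.

\paragraph{A single price against lotteries.}
Together with~\cite{SST12}, the theorem shows that a single price is an
$e$-approximation in the problem above. This is new already for one unit-demand
buyer with independent regular values. There a uniform price is a tight
$2.62$-approximation to the best \emph{deterministic}
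mechanism~\cite{JLQTX19}, and the factor known against lotteries was twice
that, $5.24$ (see~\cite[footnote~4]{JL24}). The true factor therefore lies
between $2.62$ and $2.72$. Our guarantee holds for any number of buyers, and it
needs no knowledge of the distributions beyond one sample of $\vmax$.

\paragraph{Overlapping bundles.}
If the bundles that a buyer can use overlap arbitrarily, we prove
$\OPT\le2\geo W$ under the same assumptions on values. For one such buyer, a
sampled price for the grand bundle earns $\frac14\OPT$, and a second price
auction with one extra buyer earns $\frac12\OPT$. We do not know whether the
factor $2$ in the upper bound can be removed.

\paragraph{Why does the geometric expectation bound revenue?}
\begin{enumerate}
\item The inequality $\E{\max(d,Y)}\le\geo{\max(d,V)}$, between a buyer's
virtual value $Y$ and her value $V$, passes from individual buyers to the whole
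market with no loss, provided it holds for every $d$.
\item The usual virtual values of a unit-demand buyer~\cite{CMS15,CDW16} reduce
only the value of her favorite good, and they violate this inequality. We
reduce every coordinate. When there are densities, our virtual value for good
$j$ is
\[
v_j-\frac{F_j(v_j)\,\bigl(1-F_j(\max_k v_k)\bigr)}{f_j(v_j)}.
\]
\item The reductions of different coordinates are dependent, which is the main
difficulty. We compare them with deletions of points from a Poisson process,
where a correlation inequality shows that the dependence is in our favor.
\end{enumerate}

\subsubsection{Related Work.}
The geometric lower bound is due to Tamuz~\cite{T12} for one buyer and
to~\cite{SST12} for many. Kleinberg and Yuan~\cite{KY13} give other lower bounds
on revenue in terms of welfare. For single-parameter regular buyers, Hartline
and Roughgarden~\cite{HR09} showed that an anonymous reserve is a
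$4$-approximation. For an anonymous price, Alaei et al.~\cite{AHNPY15} obtained
a factor of about $2.718$ by solving a mathematical program, and Jin et
al.~\cite{JLQTX19} found the tight factor $2.62$. For the best price in that
special case, the last result is stronger than ours. Quasi-regularity appears
in~\cite{HR14} and was developed by Feng and Jin~\cite{FJ24}, who showed that
order statistics preserve it.

For a unit-demand buyer, the standard upper bound on revenue is that of Chawla,
Malec and Sivan~\cite{CMS15}. Cai, Devanur and Weinberg~\cite{CDW16} derived it
from flows on the type space, and our virtual values come from a different flow
of this kind. Jin and Lu~\cite{JL24} showed that separate prices for the goods
give a $3$-approximation to the standard bound, without regularity. For
constrained additive buyers, constant factors without regularity are known for
mechanisms that use more than one price~\cite{RW15,CM16}. Our model of
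competition is the service-constrained model of~\cite{AFHH13}.

The closest work in technique is that of Huang~\cite{H26}. He proves
$\OPT\le\E{\min(W,W')}$ for one additive buyer with independent regular values,
where $W'$ is an independent copy of $W$. In that case his bound is stronger
than ours, but it is false for a unit-demand buyer
(Section~\ref{sec:applications}). He too uses inequality~\eqref{eq:theta} below
and a comparison with an independent copy, and our Lemma~\ref{lem:copies} can be
viewed as a one-sided dual form of his argument.

\section{Definitions and Main Theorem}\label{sec:main}

There are $n$ risk neutral buyers with quasi-linear utilities. Buyer $i$ has a
private vector $v_i=(v_{i1},\dots,v_{im})$ of positive values. If she is served,
she receives an outcome $x$ from a finite set $X_i\subset\R_+^m$ that contains a
nonzero vector, and she values it at $x\cdot v_i$. Let
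\[
w_i(v)=\max_{x\in X_i}x\cdot v,\qquad V_i=w_i(v_i),\qquad\vmax=\max_iV_i .
\]
For example, a buyer who is additive subject to a constraint is described by
the indicator vectors of her feasible bundles.

The sets of buyers that can be served together form a downward-closed family
$\mathcal F$ containing all singletons. The optimal welfare is
\[
W=\omega(V_1,\dots,V_n),\qquad\text{where}\quad
\omega(y)=\max_{I\in\mathcal F}\sum_{i\in I}y_i .
\]
In the \emph{single item setting} at most one buyer can be served, so
$W=\vmax$. This includes every problem with one buyer. We write $\OPT$ for the
supremum of expected revenue over randomized mechanisms that are Bayesian
incentive compatible and interim individually rational.

\begin{definition}
Buyer $i$ has \emph{disjoint options} if
$w_i(v)=\max_k\sum_{j\in B_k}v_j$ on $\R_+^m$, for some disjoint nonempty sets
$B_1,\dots,B_r$.
\end{definition}

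A unit-demand buyer has singleton sets $B_k$, an additive buyer has $r=1$, and a
single-parameter buyer has both.

\begin{definition}
Let $Z$ be a positive random variable, $F(t)=\P{Z\le t}$ and $Q=1-F$. Its
geometric expectation is $\geo Z=\exp(\E{\log Z})$. It is
\emph{quasi-regular} if $tQ(t)/F(t)$ is nonincreasing, that is, if
\begin{equation}\label{eq:qr}
sQ(s)F(t)\ge tQ(t)F(s)\qquad\text{for all }0<s<t.
\end{equation}
\end{definition}

A regular distribution is one whose revenue $R(q)$ is concave in the sale
probability $q$. Then $R(q)/(1-q)$ is nondecreasing, so regular distributions are
quasi-regular~\cite{FJ24}.

\begin{example}\label{ex:tight}
Let $\P{X>t}=1/(1+t)$ and $0<d<H$. Consider two regular values, the constant $d$
and $\min(X,H)$. They may belong to two buyers competing for one item, or to one
unit-demand buyer. Charging $d$ and $H$ respectively, with ties going to the
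higher price, earns $(1+d)H/(1+H)$. This is exactly
\[
\geo{\vmax}=d\exp\left(\int_d^H\frac{dt}{t(1+t)}\right).
\]

Next give a unit-demand buyer two independent values distributed as
$\min(X,H)$. As $H\to\infty$, $\geo{\vmax}$ tends to $e$. The benchmark
of~\cite{CMS15,CDW16}, the expected maximum of the favorite's virtual value and
the other value, tends to $3$. So that benchmark cannot give the next theorem.
\end{example}

\begin{theorem}[Main Theorem]\label{thm:main}
Suppose that the values $v_{ij}$ are independent and quasi-regular.
\begin{enumerate}
\item[(a)] If every buyer has disjoint options, then $\OPT\le\geo W$.
\item[(b)] For arbitrary sets $X_i$, $\OPT\le2\geo W$. If $n=1$, then also
$\OPT\le2\,\E{\min(W,W')}$, where $W'$ is an independent copy of $W$.
\end{enumerate}
\end{theorem}

Example~\ref{ex:tight} shows that (a) is tight. Some assumption on the
distributions is needed: a value that equals $\varepsilon^{-2}$ with probability
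$\varepsilon$, and $1$ otherwise, yields revenue $1/\varepsilon$ while its
geometric expectation tends to $1$.

The proof is organized around one relation. For a nonnegative random variable
$Y$ and a positive random variable $Z$, write
\[
Y\preceq Z\qquad\text{if}\qquad
\E{\max(d,Y)}\le\geo{\max(d,Z)}\quad\text{for all }d\ge0 .
\]
We use it only for bounded variables, for which the case $d=0$ follows from
$d>0$ by taking limits. We will construct virtual values that stand in this
relation to the true values, and then combine the buyers. Throughout, $0/0=0$.

\subsection{Quasi-regular values}

\begin{lemma}\label{lem:qr}
A positive random variable $Z$ is quasi-regular if and only if there is a
measurable $\theta:(0,\infty)\to[0,1]$ with
\begin{equation}\label{eq:theta}
F(t)Q(t)\,\frac{dt}{t}=\theta(t)\,dF(t)\le dF(t).
\end{equation}
In that case, for $0<s\le t$,
\begin{equation}\label{eq:growth}
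F(t)\ge F(s)\exp\left(\int_s^t Q(z)\frac{dz}z\right),\qquad
Q(t)\le\exp\left(-\int_s^tF(z)\frac{dz}z\right).
\end{equation}
Moreover $\log Z$ is integrable, and $\min(Z,H)$ is quasi-regular for all $H>0$.
\end{lemma}
\begin{proof}
By~\eqref{eq:qr},
$F(t)-F(s)=F(t)Q(s)-F(s)Q(t)\ge(t/s-1)F(s)Q(t)$. Hence $F'\ge FQ/t$ almost
everywhere. This is equivalent to~\eqref{eq:theta}, because $F'$ is the density
of the absolutely continuous part of $dF$.

Conversely, assume $F'\ge FQ/t$ almost everywhere. Where they are finite, the
nondecreasing functions $\log(F/Q)$, $\log F$ and $-\log Q$ have derivatives at
least $1/t$, $Q/t$ and $F/t$ almost everywhere. A nondecreasing function grows by
at least the integral of its derivative, which gives~\eqref{eq:qr}
and~\eqref{eq:growth}.

Finally, \eqref{eq:qr} gives $Q(t)=O(1/t)$ at infinity and $F(s)=O(s)$ at zero,
and it is clearly preserved by truncation. \qed
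\end{proof}

\subsection{Information rents from two copies}

The next lemma constructs a vector $g$ that can be subtracted from the buyer's
values. Part (i) says that her utility pays for the subtraction. Part (ii) says
exactly how much her favorite outcome loses.

\begin{lemma}\label{lem:copies}
Let $v$ be a vector of $m$ independent, bounded, quasi-regular values. Let
$w(v)=\max_{x\in X}x\cdot v$ for a set of outcomes $X$, and let $x^*(v)$ be a
measurable choice of maximizer. Then $Z=w(v)$ is quasi-regular; denote its
functions by $F,Q,\theta$. Furthermore, there is a measurable function $g(v;b)$
with $0\le g(v;b)\le v$ such that the following hold for every $b\ge0$.
\begin{enumerate}
\item[(i)] If $U:\R^m\to\R_+$ is convex and $x(\cdot)$ is a measurable choice of
subgradient of $U$, then $\E{x(v)\cdot g(v;b)}\le\E{U(v)\one{Z>b}}$.
\item[(ii)] The variable $\ell=x^*(v)\cdot g(v;b)$ lies in $[0,Z]$, and
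\[
\E{\ell\mid Z}=Z\,\theta(Z)\,\frac{Q(\max(Z,b))}{Q(Z)} .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $v'$ be an independent copy of $v$, let $Z'=w(v')$, and put
\[
\sigma(v,v')=\operatorname{sign}\bigl(\max(Z,b)-\max(Z',b)\bigr).
\]
This function is nondecreasing in $v$ and nonincreasing in $v'$. Let $\tau_j$
exchange $v_j$ with $v_j'$, and let $\sigma_j$ be the average of $\sigma$ over
all $2^{m-j}$ ways of applying a subset of $\tau_{j+1},\dots,\tau_m$. Then
$\sigma_m=\sigma$. Also $\sigma_0=0$, since exchanging all coordinates reverses
the sign of $\sigma$. So $\sigma=\sum_j\Delta_j$, where
\[
\Delta_j=\sigma_j-\sigma_{j-1}=\tfrac12(\sigma_j-\sigma_j\circ\tau_j).
\]
We have $\Delta_j\circ\tau_j=-\Delta_j$, and by monotonicity
$0\le\Delta_j\le1$ when $v_j>v_j'$.

Each $\tau_j$ preserves the law of $(v,v')$. Thus, for locally Lipschitz $U$,
\begin{align*}
\E{\Delta_jU(v)}
&=\E{\Delta_j\one{v_j>v'_j}\bigl(U(v)-U(v'_j,v_{-j})\bigr)}\\
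&=\E{\int_0^\infty\kappa_j(t,v_{-j})\,\partial_jU(t,v_{-j})\,dt},
\end{align*}
where
\[
\kappa_j(t,v_{-j})=\E{\Delta_j\one{v'_j\le t<v_j}\mid v_{-j}}
\in[0,F_j(t)Q_j(t)].
\]
Here $F_j,Q_j,\theta_j$ are the functions of $v_j$. Define
\[
g_j(v;b)=v_j\,\theta_j(v_j)\,\frac{\kappa_j(v_j,v_{-j})}{F_j(v_j)Q_j(v_j)}
\in[0,v_j].
\]
By~\eqref{eq:theta}, $g_j\,dF_j=\kappa_j\,dt$ on each line in direction $j$.
Summing over $j$,
\begin{equation}\label{eq:flow}
\E{\sigma\,U(v)}=\E{x(v)\cdot g(v;b)}
\end{equation}
for any measurable $x$ such that, on each line in direction $j$,
$x_j=\partial_jU$ Lebesgue almost everywhere. A subgradient of a convex function
has this property. Since $\sigma\le\one{Z>b}$ and $U\ge0$, part (i) follows.

Next let $\psi$ be continuous with antiderivative $\Psi$, and
apply~\eqref{eq:flow} to $U=\Psi\circ w$ and $x=\psi(w)x^*$. We get
\begin{align*}
\E{\psi(Z)\,\ell}&=\E{(\Psi(Z)-\Psi(Z'))\one{Z>\max(Z',b)}}\\
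&=\int_0^\infty\psi(t)F(t)Q(\max(t,b))\,dt .
\end{align*}
Hence $\E{\ell\mid Z=t}\,dF(t)=F(t)Q(\max(t,b))\,dt$. Since $0\le g\le v$, we
have $0\le\ell\le Z$. The case $b=0$ therefore gives~\eqref{eq:theta}, so $Z$ is
quasi-regular. The general case then gives (ii). \qed
\end{proof}

\subsection{The maximum of the reduced values}

We will apply Lemma~\ref{lem:copies} to each option of a buyer, with $b$ equal to
the value of her best other option. The following lemma is the heart of the
proof. It shows that these reductions are large enough.

\begin{lemma}\label{lem:max}
Let $Z_1,\dots,Z_r$ be independent, bounded and quasi-regular, with functions
$F_k,Q_k,\theta_k$, and let $Z=\max_kZ_k$. Suppose that, conditionally on
$Z_1,\dots,Z_r$, the variables $Y_k\in[0,Z_k]$ are independent with means
$(1-\rho_k)Z_k$, where
\[
\rho_k=\theta_k(Z_k)\,\frac{Q_k(Z)}{Q_k(Z_k)} .
\]
Then $\max_kY_k\preceq Z$.
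\end{lemma}
\begin{proof}
Round each $Y_k$ independently to $0$ or $Z_k$, preserving its mean. By Jensen's
inequality this can only increase $\E{\max(d,Y_1,\dots,Y_r)}$. So we may assume
that $Y_k=0$ with conditional probability $\rho_k$, and $Y_k=Z_k$ otherwise.

Let $Y=\max_kY_k$, $F=\prod_kF_k$ and $Q=1-F$. We will show that for all $t>0$,
\begin{equation}\label{eq:core}
\P{Y\le t}\ge F(t)\exp\left(\int_t^\infty Q(z)\frac{dz}z\right).
\end{equation}
This suffices. Indeed, the left side is almost everywhere the derivative of
$\E{\max(t,Y)}$, and the right side is almost everywhere the derivative of
\begin{equation}\label{eq:gamma}
\geo{\max(t,Z)}=t\exp\left(\int_t^\infty Q(z)\frac{dz}z\right).
\end{equation}
Both functions are locally Lipschitz and equal $t$ for large $t$. So integrating
\eqref{eq:core} from $d$ upward gives $Y\preceq Z$.

\smallskip\noindent\emph{Step 1: passing to a Poisson process.}
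The event $Y\le t$ says that $Y_k=0$ for every $k$ in the set
$S=\{k:Z_k>t\}$. Summing over $S$ and using~\eqref{eq:theta},
\begin{equation}\label{eq:sum}
\P{Y\le t}=\sum_S\ \prod_{k\notin S}F_k(t)\int_{(t,\infty)^S}
\prod_{k\in S}F_k(z_k)\,Q_k\Bigl(\max_{l\in S}z_l\Bigr)\frac{dz_k}{z_k}.
\end{equation}
Put $\Lambda_k(z)=\int_z^\infty Q_k(s)\,ds/s$. Let $\eta$ be a Poisson process on
$\{1,\dots,r\}\times(t,\infty)$, independent of the $Z_k$, whose intensity
$\lambda$ is $Q_k(z)\,dz/z$ on the points with label $k$. Its total mass
$\Lambda=\sum_k\Lambda_k(t)$ is finite.

Let $M_k$ be the highest point with label $k$, or $t$ if there is none. Let
$M=\max_kM_k$ and $M_{-k}=\max_{l\ne k}M_l$, with $M_{-k}=t$ if $r=1$. The $M_k$
are independent. Each has an atom of mass $e^{-\Lambda_k(t)}$ at $t$, and density
$e^{-\Lambda_k(z)}Q_k(z)/z$ above $t$. By~\eqref{eq:growth},
$F_k(z)\ge F_k(t)e^{\Lambda_k(t)}e^{-\Lambda_k(z)}$ for $z\ge t$. Substituting
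this in~\eqref{eq:sum} gives
\begin{equation}\label{eq:poisson}
\P{Y\le t}\ge F(t)\,e^{\Lambda}\,
\E{\prod_{k:M_k>t}\frac{Q_k(M)}{Q_k(M_k)}}.
\end{equation}

\smallskip\noindent\emph{Step 2: removing the dependence.}
For a point $p=(k,z)$ and a number $a\in[0,1]$, define
\[
c(p,\eta)=1-\frac{Q_k(\max(z,M_{-k}))}{Q_k(z)},\qquad
\Pi_a(\eta)=\prod_{p\in\eta}\bigl(1-a\,c(p,\eta)\bigr).
\]
Then $c\in[0,1]$. Adding points to $\eta$ can only increase $c(p,\eta)$, and so
can only decrease $\Pi_a(\eta)$. Adding $p$ itself does not change $c(p,\eta)$.
The highest point with label $k$ contributes the factor $Q_k(M)/Q_k(M_k)$ to
$\Pi_1$. Hence the product in~\eqref{eq:poisson} is at least $\Pi_1(\eta)$.

We use two standard facts about Poisson processes. The Mecke equation
\cite[Theorem~4.1]{LP17} says that for measurable $f\ge0$,
\[
\E{\sum_{p\in\eta}f(p,\eta)}=\int\E{f(p,\eta+\delta_p)}\,\lambda(dp).
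\]
The Harris inequality \cite[Theorem~20.4]{LP17} says that two bounded increasing
functions of $\eta$ have nonnegative covariance.

Let $h(a)=\E{\Pi_a(\eta)}$ and $C=\int\E{c(p,\eta)}\lambda(dp)$. We may
differentiate under the expectation, because $|\partial_a\Pi_a|$ is at most the
number of points. By the Mecke equation, monotonicity, and the Harris inequality
in turn,
\begin{align*}
-h'(a)&=\int\E{c(p,\eta)\prod_{p'\in\eta}
\bigl(1-a\,c(p',\eta+\delta_p)\bigr)}\lambda(dp)\\
&\le\int\E{c(p,\eta)\,\Pi_a(\eta)}\lambda(dp)\ \le\ C\,h(a).
\end{align*}
As $h(0)=1$, we get $h(1)\ge e^{-C}$. Thus $\P{Y\le t}\ge F(t)e^{\Lambda-C}$.

\smallskip\noindent\emph{Step 3: the exponent.}
By the definition of $c$,
\[
\Lambda-C=\int_t^\infty\sum_k\P{Z_k>z,\ Z_k>M_{-k}}\frac{dz}z .
\]
For $s>t$ we have $\P{M_l<s}=e^{-\Lambda_l(s)}\ge F_l(s)$, by the first
inequality in~\eqref{eq:growth} with its upper endpoint sent to infinity.
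Conditioning on $Z_k$, we see that the $k$th probability is at least
$\P{Z_k>z,\ Z_k\ge Z_l\text{ for all }l}$. These events cover $\{Z>z\}$, so the
sum is at least $Q(z)$. This proves~\eqref{eq:core}. \qed
\end{proof}

\subsection{Virtual values for one buyer}

\begin{lemma}\label{lem:virtual}
Let $v$, $w$ and $Z=w(v)$ be as in Lemma~\ref{lem:copies}. Call a measurable map
$\Phi$ with $0\le\Phi(v)\le v$ \emph{valid} if
\[
\E{x(v)\cdot v-U(v)}\le\E{x(v)\cdot\Phi(v)}
\]
for every convex $U:\R^m\to\R_+$ and every measurable choice of subgradient $x$.
\begin{enumerate}
\item[(a)] If $w$ has disjoint options, some valid $\Phi$ satisfies
$w(\Phi(v))\preceq Z$.
\item[(b)] For any $w$, some valid $\Phi$ satisfies
$\frac12w(\Phi(v))\preceq Z$ and $\E{w(\Phi(v))}\le2\,\E{\min(Z,Z')}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $Z_k=\sum_{j\in B_k}v_j$ and $b_k=\max_{l\ne k}Z_l$, with $b_k=0$ if
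$r=1$. Apply Lemma~\ref{lem:copies} to the coordinates in $B_k$ and their sum.
It shows that $Z_k$ is quasi-regular and gives a function $g^k$. Define
$\Phi_j(v)=v_j-g^k_j(v_{B_k};b_k)$ for $j\in B_k$, and $\Phi_j(v)=v_j$ for any
remaining $j$.

Conditioning on the coordinates outside $B_k$ fixes $b_k$. So
Lemma~\ref{lem:copies}(i) gives
\[
\E{x(v)\cdot(v-\Phi(v))}\le\sum_k\E{U(v)\one{Z_k>b_k}}\le\E{U(v)},
\]
since the events $\{Z_k>b_k\}$ are disjoint. Thus $\Phi$ is valid.

Let $Y_k=\sum_{j\in B_k}\Phi_j(v)$. Given $Z_1,\dots,Z_r$, the blocks $v_{B_k}$
are independent and the $b_k$ are constants, so the $Y_k$ are independent. Since
$\max(Z_k,b_k)=Z$, Lemma~\ref{lem:copies}(ii) shows that they have the means
required by Lemma~\ref{lem:max}. Hence $w(\Phi(v))=\max_kY_k\preceq Z$.

\smallskip
(b) Take $\Phi(v)=v-g(v;0)$, which is valid by Lemma~\ref{lem:copies}(i). Let
$L=x^*(v)\cdot\Phi(v)=Z-\ell$. Lemma~\ref{lem:max} with $r=1$ gives
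$L\preceq Z$. Also
\[
\E L=\int_0^\infty(Q-FQ)\,dt=\int_0^\infty Q^2\,dt=\E{\min(Z,Z')}.
\]
It remains to control the outcomes other than $x^*=x^*(v)$. Write $v^J$ for $v$
with the coordinates outside $J$ set to zero, and let
\[
D=\max_J\ \min\bigl(w(v^J),w(v^{J^c})\bigr).
\]
Fix $x\in X$ and let $J=\{j:x_j>x^*_j\}$. Then $(x-x^*)^+\cdot v\le w(v^J)$.
Since $x\cdot v\le x^*\cdot v$, we also have
$(x-x^*)^+\cdot v\le(x^*-x)^+\cdot v\le w(v^{J^c})$. Now
$x\cdot\Phi\le x^*\cdot\Phi+(x-x^*)^+\cdot v$, and therefore
\begin{equation}\label{eq:LD}
w(\Phi(v))\le L+D .
\end{equation}

We claim that $\P{D>t}\le Q(t)^2$. This is a case of the van den Berg--Kesten
inequality~\cite{BK85}, and we recall the standard proof. Let
$y_{(j)}=(v'_1,\dots,v'_j,v_{j+1},\dots,v_m)$. Let $E_j$ be the event that
$w(v^J)>t$ and $w(y_{(j)}^{J^c})>t$ for some $J$. Condition on all variables
except $v_j$ and $v_j'$, and split according to whether $j\in J$. Then
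\[
E_{j-1}=\{v_j\in A\}\cup\{v_j\in B\},\qquad
E_j=\{v_j\in A\}\cup\{v'_j\in B\}
\]
for two upward-closed sets $A,B\subseteq\R_+$. One of these sets contains the
other, so $\P{E_{j-1}}\le\P{E_j}$. The claim follows, because $E_0=\{D>t\}$ and
$E_m\subseteq\{Z>t,Z'>t\}$.

Hence $\E D\le\E{\min(Z,Z')}$, and~\eqref{eq:LD} gives the second assertion. For
the first, fix $d>0$ and for $s\ge d$ let
\[
\gamma(s)=d\exp\left(\int_d^sQ(z)\frac{dz}z\right)
=s\exp\left(-\int_d^sF(z)\frac{dz}z\right).
\]
By~\eqref{eq:growth}, $\gamma(s)\ge sQ(s)$, so $\gamma'=\gamma Q/s\ge Q^2$ almost
everywhere. By~\eqref{eq:gamma},
\[
\E{\max(d,D)}\le d+\int_d^\infty Q^2\,ds\le\gamma(\infty)=\geo{\max(d,Z)}.
\]
So $D\preceq Z$. By convexity $\frac12(L+D)\preceq Z$, and~\eqref{eq:LD}
completes the proof. \qed
\end{proof}

\subsection{From one buyer to many}

\begin{lemma}\label{lem:tensor}
Let $Y_1,\dots,Y_n$ be independent, bounded and nonnegative, and let
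$Z_1,\dots,Z_n$ be independent, bounded and quasi-regular. If $Y_i\preceq Z_i$
for all $i$, then $\E{\omega(Y_1,\dots,Y_n)}\le\geo{\omega(Z_1,\dots,Z_n)}$.
\end{lemma}
\begin{proof}
We may take the two families to be independent of each other. Subscripts will
indicate which variables are averaged. For a positive function $f(Y,Z)$ we have
the Minkowski inequality
\begin{equation}\label{eq:mink}
\mathbb E_Y\mathbb G_Z[f]\le\mathbb G_Z[\mathbb E_Yf].
\end{equation}
Indeed, with $\bar f=\mathbb E_Yf$, the ratio of the two sides is
$\mathbb E_Y\mathbb G_Z[f/\bar f]\le\mathbb E_Y\mathbb E_Z[f/\bar f]=1$. The
same argument gives $b+\geo Z\le\geo{b+Z}$ for a constant $b\ge0$.

Since $\mathcal F$ is downward closed, $\omega$ as a function of its $k$th
argument has the form $b+\max(d,y_k)$, where $b,d\ge0$ depend on the other
arguments. So for any values of those arguments,
\begin{equation}\label{eq:onestep}
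\mathbb E_{Y_k}[\omega(\dots,Y_k,\dots)]\le b+\geo{\max(d,Z_k)}
\le\mathbb G_{Z_k}[\omega(\dots,Z_k,\dots)].
\end{equation}
Define
\[
a_k=\mathbb G_{Z_1,\dots,Z_k}\bigl[\mathbb E_{Y_{k+1},\dots,Y_n}\,
\omega(Z_1,\dots,Z_k,Y_{k+1},\dots,Y_n)\bigr].
\]
Fix $Z_1,\dots,Z_{k-1}$, apply~\eqref{eq:onestep}, and use~\eqref{eq:mink} to
move $\mathbb G_{Z_k}$ outside the remaining expectations. This gives
$a_{k-1}\le a_k$. The lemma is the inequality $a_0\le a_n$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Fix a mechanism. For a type $v$ of buyer $i$, let $s_i(v)$ be her probability of
being served, $\bar x_i(v)$ her expected outcome (counting $0$ when she is not
served), and $p_i(v)$ her expected payment. Incentive compatibility implies that
$p_i$ is bounded below. For $z\in\R^m$ let
\[
U_i(z)=\max\Bigl(0,\ \sup_v\ \bigl(\bar x_i(v)\cdot z-p_i(v)\bigr)\Bigr).
\]
This function is finite, convex and nonnegative, and its subgradients lie in the
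convex hull of $X_i\cup\{0\}$. By incentive compatibility and individual
rationality, at each type $v$ we have $U_i(v)=\bar x_i(v)\cdot v-p_i(v)$, and
$\bar x_i(v)$ is a subgradient.

Values may be unbounded, so we truncate them. Fix $H>0$, let $z_i=\min(v_i,H)$
coordinatewise, and let $C_i$ be the event that some coordinate of $z_i$ equals
$H$. Set $x_i(z)=\bar x_i(z)$ if $z$ is a type with all coordinates below $H$.
Otherwise let $x_i(z)$ be the subgradient of $U_i$ at $z$ of least norm. Then
$x_i(z_i)\cdot z_i-U_i(z_i)$ equals $p_i(v_i)$ outside $C_i$, and it is always at
least $-U_i(0)$.

Apply Lemma~\ref{lem:virtual} to $z_i$ to obtain $\Phi_i$, and let
$Y_i=w_i(\Phi_i(z_i))$. These variables are independent, and
$Y_i/\alpha\preceq w_i(z_i)$, where $\alpha=1$ in case (a) and $\alpha=2$ in
case (b). Since $\Phi_i$ is valid,
\begin{align*}
\E{p_i(v_i)\mathbf 1_{C_i^c}}-U_i(0)\,\P{C_i}
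&\le\E{x_i(z_i)\cdot\Phi_i(z_i)}\\
&\le\E{Y_i\bigl(s_i(v_i)\mathbf 1_{C_i^c}+\mathbf 1_{C_i}\bigr)}.
\end{align*}
Summed over $i$, the right side is the expected total of $Y_i$ over the buyers
who are served or for whom $C_i$ occurs. If no $C_i$ occurs, this total is at
most $\omega(Y)$, where $Y=(Y_1,\dots,Y_n)$. If some $C_i$ occurs, it is at most
$\omega(Y)+\sum_{k\ne i}Y_k$. Therefore
\begin{equation}\label{eq:final}
\sum_i\E{p_i(v_i)\mathbf 1_{C_i^c}}\le\E{\omega(Y)}
+\sum_i\P{C_i}\Bigl(U_i(0)+\sum_{k\ne i}\E{Y_k}\Bigr).
\end{equation}
By Lemma~\ref{lem:tensor} and $w_i(z_i)\le V_i$, we have
$\E{Y_k}\le\E{\omega(Y)}\le\alpha\,\geo W$, which is finite by
Lemma~\ref{lem:qr}. Let $H\to\infty$. The last sum in~\eqref{eq:final} tends to
zero, and the left side tends to the revenue. So $\OPT\le\alpha\,\geo W$.

When $n=1$, Lemma~\ref{lem:virtual}(b) also bounds $\E{\omega(Y)}$ by
$2\,\E{\min(W,W')}$, which gives the remaining assertion. \qed
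\end{proof}

\section{Applications to Simple Mechanisms}\label{sec:applications}

In this section we are in the single item setting. The mechanisms sell the right
to choose an outcome, which is worth $V_i$ to buyer $i$. Let $\vmax'$ be an
independent copy of $\vmax$. For $q\in(0,1]$ let
\[
z(q)=\max\{t\ge0:\P{\vmax\ge t}\ge q\},\qquad R(q)=q\,z(q).
\]
For uniform $q$, the variable $z(q)$ is distributed as $\vmax$. The lower bound
of~\cite{T12,SST12} is the following instance of Jensen's inequality:
\begin{equation}\label{eq:sst}
\tfrac12\,\E{\min(\vmax,\vmax')}=\int_0^1R(q)\,dq
\ge\exp\left(\int_0^1\log R(q)\,dq\right)=\frac1e\,\geo{\vmax}.
\end{equation}

\paragraph{One Price from One Sample.}
The price $\vmax'$ earns $\E{\vmax'\one{\vmax\ge\vmax'}}$, which by symmetry is
at least the left side of~\eqref{eq:sst}. Some fixed price does at least as well
as this random one. Theorem~\ref{thm:main} now gives the following.

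\begin{corollary}
In the single item setting with independent quasi-regular values, posting one
sample of $\vmax$ as an anonymous price earns at least
\begin{enumerate}
\item[(a)] $\frac1e\OPT$, if every buyer has disjoint options;
\item[(b)] $\frac14\OPT$, if there is one buyer with an arbitrary set of
outcomes;
\item[(c)] $\frac1{2e}\OPT$, for any number of buyers with arbitrary sets of
outcomes.
\end{enumerate}
Each guarantee is also achieved by a deterministic price.
\end{corollary}

In case (a) we have $\frac1e\geo{\vmax}\le\OPT\le\geo{\vmax}$. The lower end is
attained by one buyer with the equal revenue distribution~\cite{T12}, and the
upper end by Example~\ref{ex:tight}. The fraction $\frac1e\approx0.368$ cannot be
raised to $0.382$ by any choice of price. This is so even for single-parameter
regular buyers, and even for one unit-demand buyer with regular
values~\cite[Theorems~1 and~2]{JLQTX19}.

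\paragraph{Replicating Multi-dimensional Buyers.}
Following~\cite{BK96,HR09,SST12}, the seller may replace the price by an
independent copy of the set of buyers. The second highest of the $2n$ bids is at
least $\min(\vmax,\vmax')$. So~\eqref{eq:sst} and Theorem~\ref{thm:main} compare
this auction with the optimal revenue of the original market.

\begin{corollary}
In the single item setting with independent quasi-regular values, the second
price auction with an independent copy of every buyer and no reserve earns at
least $\frac2e\OPT$ if every buyer has disjoint options. For one original buyer
with an arbitrary set of outcomes, it earns at least $\frac12\OPT$.
\end{corollary}

For single-parameter regular buyers, the fraction $\frac12$ was proved
in~\cite{HR09}, and $\frac34$ was proved for two buyers in~\cite{FLR19}. Huang's
fraction $1$ for an additive buyer~\cite{H26} does not extend to a unit-demand
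buyer. In Example~\ref{ex:tight} with $d=1$ and $H\to\infty$, the optimal
revenue tends to $2$, while the auction earns at most
$1+\int_1^\infty(1+t)^{-2}dt=\frac32$.

\paragraph{Revenue and Welfare Together.}
For independent single-parameter regular buyers, Daskalakis and
Pierrakos~\cite{DP11} obtained $\frac15$ of both the optimal revenue and the
optimal welfare, using a different reserve for each buyer. One common reserve
does better, also for multi-dimensional buyers.

\begin{corollary}
Consider the single item setting with independent quasi-regular values, where
every buyer has disjoint options. For each $a\in(0,1)$ there is a deterministic
anonymous reserve with which the second price auction has welfare at least
$a\,\E{\vmax}$ and revenue at least $(1-a)e^{a-1}\OPT$. In particular, a $0.34$
fraction of both can be achieved at once.
\end{corollary}
\begin{proof}
The variable $\vmax$ is a maximum of nonnegative linear functions of the
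$v_{ij}$. So it is quasi-regular by Lemma~\ref{lem:copies} when the values are
bounded, and~\eqref{eq:qr} survives the limit as a truncation is removed.

We claim that $R(q)/(1-q)\le R(a)/(1-a)$ for $q<a$. This is clear if
$z(q)=z(a)$. Otherwise take $s=z(a)<t<z(q)$. Then $Q(s)\le a$ and $Q(t)\ge q$,
so~\eqref{eq:qr} gives $tq/(1-q)\le sa/(1-a)$. Now let $t$ increase to $z(q)$.

The function $R$ is upper semicontinuous, so it has a maximizer $q^*$ on
$[a,1]$. By the claim,
\begin{align*}
\log\geo{\vmax}-1=\int_0^1\log R(q)\,dq
&\le\log R(q^*)+\int_0^a\log\frac{1-q}{1-a}\,dq\\
&=\log R(q^*)-a-\log(1-a).
\end{align*}
With Theorem~\ref{thm:main}, the reserve $z(q^*)$ therefore earns at least
$R(q^*)\ge(1-a)e^{a-1}\OPT$. The highest buyer is served whenever
$\vmax\ge z(q^*)$. This upper tail has probability at least $a$, so it carries at
least an $a$ fraction of $\E{\vmax}$. \qed
\end{proof}

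\end{document}
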